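# Fixed relative precision forecasts of growth for compound Poisson and Lévy processes with no known bound on jumps

Claude

*Autonomous unpublished manuscript*

**Abstract.** The growth rate $\mu$ of a Lévy process with positive jumps can be estimated with fixed relative precision in mean time proportional to $\tau=h/\mu$, if a bound $h$ on the jumps is known. Without such a bound, it cannot be estimated in this sense at all. We ask instead for a forecast: stop at a time $T$ and predict the growth over the next $cT$ units of time, with relative precision $\varepsilon$ and confidence $1-\alpha$. This is possible with no bound on jumps, and we determine the cost. Mean observation time $O(\tau\log^p\tau)$ is attainable if and only if $p>\log(1+c)/\log\frac1{1-\alpha}$. For small $\alpha$ we also find, up to a factor depending only on $c$, the trade-off between $p$ and the cost for processes which obey a guessed bound on jumps. At best, the cost with a known bound is multiplied by a factor of order $\alpha(1+c)^{1/\alpha}$.

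*Keywords:* Lévy processes; Relative error; Sequential prediction; Randomized stopping; Worst case efficiency

## 1. Introduction

Let the total amount of claims received by an insurer up to time $t$ be a compound Poisson process

$$X(t)=\sum_{i=1}^{N(t)}Y_i,$$

with growth rate $\mu=\mathbb EX(t)/t$. Niemiro (2019) studied sequential estimators satisfying $\mathbb P(|\hat\mu-\mu|<\varepsilon\mu)\ge1-\alpha$. He showed that if the claims do not exceed a known number $h$, then the optimal worst case mean observation time is of order

$$\tau\,\frac{\log\alpha^{-1}}{\varepsilon^2},\qquad \tau=\frac h\mu .$$

Related results for bounded i.i.d. variables are due to Dagum et al. (2000), Gajek et al. (2013) and Huber (2017). Niemiro's paper ends with the remark that no such estimator exists if $h$ is unknown. As in Bahadur and Savage (1956), claims too rare to have been observed may carry most of the mean.

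An insurer, however, is exposed only for a finite time. We therefore ask whether one can stop at a time $T$ and forecast, with fixed relative precision and no bound on claims, the growth over the next $cT$ units of time. It turns out that one can, and our subject is how long one has to wait.

The first result (Theorems 3.1 and 4.1) is that $\mathbb ET=O(\tau\log^p\tau)$, as $\tau\to\infty$, is attainable if and only if

$$p>p_\alpha=\frac{\log(1+c)}{\log\frac1{1-\alpha}} .$$

The critical exponent does not depend on $\varepsilon$ and is not attained. For $c=1$ and $\alpha=0.05$ it is about $13.5$. By comparison, adaptation to an unknown scale in sequential testing costs only an iterated logarithm (Farrell, 1964; Agrawal et al., 2025). The hard cases are no longer Poisson processes. They have claims of many different magnitudes, each magnitude being present with probability close to $\alpha$.

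The second result (Theorems 3.2 and 4.2) concerns an insurer who believes that $h=1$, but wants the forecast to remain valid if this belief is wrong. Let $\alpha$ be small and $\beta<\alpha$. Among forecasts with exponent $p_\beta$, the best worst case mean time for claims bounded by 1 is of order

$$\alpha\Big(\frac{\alpha}{\alpha-\beta}\Big)^{p_\beta}\cdot\frac{\log\alpha^{-1}}{\mu\varepsilon^2},$$

with constants depending only on $c$. If no exponent is required, the power is replaced by its limit $(1+c)^{1/\alpha}$ as $\beta\to0$.

The closest earlier work is on selective prediction. Drucker (2013) showed that, by stopping at a random moment, one can predict a zero in an arbitrary binary sequence with sparse ones. We borrow this idea, and the bare existence of our forecasts could be deduced from his theorem and the law of large numbers. Drucker (2013) and Qiao and Valiant (2019) also considered predicting the average of an arbitrary bounded sequence of length $n$ over a window chosen by the forecaster. There the optimal mean square error is of order $1/\log n$. That result concerns absolute error and a known bound, and its lower bound uses dependent data. Our lower bounds hold for processes with stationary independent increments.

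## 2. Statement of the problem

Let $X(t)$, $t\ge0$, be an increasing pure jump Lévy process with Lévy measure $\nu$ on $(0,\infty)$. Put

$$\mu=\int x\,\nu(\mathrm dx),\qquad \sigma^2=\int x^2\,\nu(\mathrm dx).$$

Our only standing assumption is $0<\mu<\infty$. Fix $c>0$, write $b=1+c$ and let

$$G(t)=\frac{X(bt)-X(t)}{ct}$$

be the growth rate over $(t,bt]$.

Let $\{\mathcal F_t\}$ be the filtration generated by $X$ and by an independent randomization available at time 0. A procedure consists of a stopping time $T>0$ and an $\mathcal F_T$-measurable $\hat\mu$, both given as functionals of the path and the randomization. For $\varepsilon,\alpha\in(0,1)$, we call it an *$\varepsilon$-$\alpha$-forecast* if, for every process as above, $T<\infty$ a.s. and

$$\mathbb P\big(|\hat\mu-G(T)|<\varepsilon G(T)\big)\ge1-\alpha. \tag{2.1}$$

Let $\mathcal C(\tau)$ be the class of processes whose jumps are bounded by some $h\ge1$ with $h/\mu\le\tau$. In this class $\sigma^2/\mu^2\le\tau$. (The normalization $h\ge1$ is needed only in Theorem 3.2.) For a given forecast put

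$$W(\tau)=\sup_{X\in\mathcal C(\tau)}\mathbb ET .$$

We say that the forecast *has exponent $p$* if $W(\tau)=O(\tau\log^p\tau)$ as $\tau\to\infty$. By convention, every forecast has exponent $\infty$.

For $0<x<1$ define $p_x$ by

$$(1-x)^{-p_x}=b,$$

and put $p_0=\infty$. Thus $p_x$ decreases in $x$. For $0<\beta<\alpha$ let

$$R(\alpha,\beta)=\Big(\frac\alpha{\alpha-\beta}\Big)^{p_\beta},\qquad R(\alpha,0)=\lim_{\beta\to0}R(\alpha,\beta)=b^{1/\alpha}.$$

Bernoulli's inequality $(1-\beta)^{1/\alpha}\ge1-\beta/\alpha$ gives $R(\alpha,\beta)\ge b^{1/\alpha}$.

## 3. Construction of $\varepsilon$-$\alpha$-forecasts

### 3.1. Auxiliary results

Suppose for the moment that the jumps are bounded by 1, and let $T_r=\inf\{t:X(t)\ge r\}$. Corollary 3.1 and formula (3.4) of Niemiro (2019) give, for $0<\eta<1$,

$$\mathbb P(|X(t)-t\mu|\ge\eta t\mu)\le2\mathrm e^{-t\mu\eta^2/3},\qquad \mu\mathbb ET_r\le r+1. \tag{3.1}$$

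By Lemma 3.1 of the same paper, $\mathbb E\mathrm e^{sX(t)}\le\exp\{t\mu(\mathrm e^s-1)\}$ for $s>0$. Stopping the supermartingale $\exp\{sX(t)-t\mu(\mathrm e^s-1)\}$ at $T_r$, we obtain

$$\mathbb E\mathrm e^{-x\mu T_r}\le(1+x)^{-r},\qquad x>0. \tag{3.2}$$

We also use the elementary implication

$$|x-\mu|<\varepsilon\mu/3,\quad |y-\mu|<\varepsilon\mu/3\quad\Longrightarrow\quad|x-y|<\varepsilon y. \tag{3.3}$$

Our main tool is a rule for a game of the kind considered by Drucker (2013). Take a deterministic sequence of trials $1,2,\dots$, each a *hit* or a *miss*, with finitely many misses. We have to select a trial $J$, knowing only the outcomes of the earlier ones, and we want it to be a hit.

Fix $a\in(0,1)$ and integers $1\le\ell_1\le\ell_2\le\cdots$. Let $\Gamma_1,\Gamma_2,\dots$ be independent, with $\mathbb P(\Gamma_m=i)=a(1-a)^i$ for $i\ge0$, and put

$$D_m=\max(\ell_m-\Gamma_m,0).$$

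Round 1 starts at trial $s_1=1$. Round $m+1$ starts at the trial $s_{m+1}$ following the $m$th miss. We select $J=s_m+D_m$ in the first round $m$ which begins with at least $D_m$ hits.

**Lemma 3.1.** *The index $J$ is finite and*

$$\mathbb P(\text{trial }J\text{ is a miss})\le a+\sum_{m\ge1}(1-a)^{\ell_m+1}.$$

*Moreover, if there are $\ell_k$ consecutive hits among trials $1,\dots,k-1$, then $J\le k$.*

**Proof.** Let $\rho_m$ be the number of hits in round $m$. It is infinite in the last round, so $J<\infty$. Having reached round $m$, we make the selection in it if $D_m\le\rho_m$, and we select a miss if $D_m=\rho_m$. For every integer $\rho\ge0$,

$$\mathbb P(D_m=\rho)\le a\,\mathbb P(D_m\le\rho)+(1-a)^{\ell_m+1}.$$

Indeed, this is an equality for $\rho=0$, it is an equality without the last term for $1\le\rho\le\ell_m$, and the left side vanishes for $\rho>\ell_m$. Put $\rho=\rho_m$, multiply by the probability of reaching round $m$ and sum over the finite rounds. The probabilities of selecting in the different rounds add up to at most 1, which gives the bound.

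For the last claim, the $\ell_k$ hits lie in one round $m$, and $m\le s_m\le k-\ell_k$. Hence $D_m\le\ell_k\le\rho_m$ and $J\le s_m+D_m\le k$. ∎

### 3.2. The sequential forecast

Fix an initial time $t_0>0$. Put $t_j=t_0b^j$ and $G_j=G(t_j)$. Declare trial $j\ge1$ a hit if

$$|G_{j-1}-G_j|<\varepsilon G_j .$$

Apply the above rule and set

$$T=t_J,\qquad\hat\mu=G_{J-1}. \tag{3.4}$$

The outcomes of trials $1,\dots,j-1$ are known at time $t_j$, so $T$ is a stopping time.

**Theorem 3.1.** *Let $p>p_\alpha$. For suitable $a$ and $(\ell_m)$, procedure (3.4) is an $\varepsilon$-$\alpha$-forecast, and (2.1) holds even conditionally on the whole path of $X$. Moreover,*

$$\mathbb ET\le C\,t_0\,u\log^pu,\qquad u=\max\Big\{\mathrm e,\ \frac{\sigma^2}{\mu^2\varepsilon^2t_0}\Big\},$$

*where $C$ depends only on $c$, $\alpha$ and $p$. In particular, $t_0=\varepsilon^{-2}$ gives $W(\tau)\le C\varepsilon^{-2}\tau\log^p\tau$ for $\tau\ge\mathrm e$.*

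**Proof.** Choose $a<\alpha$ and $p'$ with $p_a<p'<p$. Let $\ell_m=\ell_0+\lfloor p'\log_bm\rfloor$. Then

$$(1-a)^{\ell_m+1}\le(1-a)^{\ell_0}m^{-p'/p_a}.$$

Choose the integer $\ell_0\ge1$ so large that the sum of these terms is at most $\alpha-a$. By the strong law of large numbers, $G_j\to\mu$ a.s., so there are finitely many misses. Lemma 3.1, applied to a fixed path, gives $T<\infty$ and (2.1).

To bound $\mathbb ET$, assume $\sigma^2<\infty$. Below, $C$ may change from line to line. Call $j$ *atypical* if $|G_j-\mu|\ge\varepsilon\mu/3$. These events are independent, and by Chebyshev's inequality they have probabilities at most $9ub^{-j}/c$.

Let $L=\ell_k+1$ and suppose that $k\ge2L$. If $J>k$, then by (3.3) and Lemma 3.1 each of the blocks

$$\{k-L,\dots,k-1\},\qquad\{k-2L,\dots,k-L-1\}$$

contains an atypical index. Since $b^L\le Ck^{p'}$, these two independent events have probabilities at most $Cub^{-k}k^{p'}$ and $Cub^{-k}k^{2p'}$. Choose $\eta\in(0,1]$ with $p'(1+2\eta)\le p(1+\eta)$. Bounding the second probability by its $\eta$th power, we get

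$$\mathbb P(J>k)\le\big(Cub^{-k}k^p\big)^{1+\eta}.$$

After enlarging $C$, this holds also for the finitely many $k\ge1$ with $k<2L$.

Put $k_0=\lceil\log_b(u\log^pu)\rceil$, so that $1\le k_0\le C\log u$. For $k=k_0+i$ we have $ub^{-k}k^p\le C(1+i)^pb^{-i}$. Therefore

$$\mathbb Eb^J=1+c\sum_{k\ge0}b^k\,\mathbb P(J>k)\le b^{k_0}\Big(1+C\sum_{i\ge0}(1+i)^{2p}b^{-\eta i}\Big)\le Cu\log^pu .\qquad∎$$

### 3.3. A forecast which uses a guessed bound

**Theorem 3.2.** *Let $0\le\beta<\alpha\le1/2$. There is an $\varepsilon$-$\alpha$-forecast with exponent $p_\beta$ such that, for every process with jumps bounded by 1,*

$$\mu\mathbb ET\le C\,\alpha R(\alpha,\beta)\,\frac{\log\alpha^{-1}}{\varepsilon^2},$$

*where $C$ depends only on $c$.*

**Proof.** By continuity of $R$ at $\beta=0$, we may assume $\beta>0$. Put $\delta=\alpha-\beta$ and $\delta'=(1-\alpha)\delta$. Let $V\ge1$ be an integer random variable, independent of $X$, with

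$$\Phi_j=\mathbb P(V\le j)=\min\Big\{1,\ \delta'\sum_{i=1}^j(1-\beta)^{-i}\Big\}.$$

We have $(1-\beta)\Phi_j-\Phi_{j-1}\le\delta'$. Hence, for all $j\ge0$,

$$\mathbb P(V=j)+\beta\,\mathbb P(V>j)\le\beta+\delta'=\alpha-\alpha\delta. \tag{3.5}$$

Also $\mathbb P(V=j)\le\delta'(1-\beta)^{-j}\le\delta2^{j-1}$ for $j\ge1$. Set

$$\lambda=\frac{\min(c,1)\,\varepsilon^2}{27},\qquad r=\frac2\lambda\max\Big\{\log\frac{16}\alpha,\ \log_b4\Big\}.$$

Let $X^0$ be the sum of the jumps not exceeding 1, and let $\mu_0$ be its growth rate. Let $T_r$ now denote the passage time of $X^0$, infinite if $\mu_0=0$, and put $t_j=b^jT_r$. Finally, let $\zeta$ be the time of the first jump exceeding 1.

The procedure is as follows. If $\zeta>t_V$, stop at $t_V$ and return $G(t_{V-1})$. Otherwise run the procedure of Theorem 3.1, with fresh randomization, level $\beta+\alpha\delta/2$, exponent $p_\beta$ and initial time $\max(\zeta,\varepsilon^{-2})$.

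*Validity.* Suppose that $\mu_0>0$ and let $G^0$ be defined from $X^0$. By the strong Markov property, (3.1) and (3.2),

$$\mathbb P\big(|G^0(t_i)-\mu_0|\ge\varepsilon\mu_0/3\big)\le2\,\mathbb E\mathrm e^{-\lambda b^i\mu_0T_r}\le2(1+\lambda b^i)^{-r}\le\frac\alpha8\,4^{-i}.$$

The last step uses $1+\lambda b^i\ge(1+\lambda)b^{i\lambda/(1+\lambda)}\ge(\mathrm eb^i)^{\lambda/2}$, which follows from the weighted AM–GM inequality. By (3.3), the probability that trial $V$ is a miss for $X^0$ is at most

$$\sum_{j\ge1}\delta2^{j-1}\cdot\frac\alpha4\,4^{1-j}=\frac{\alpha\delta}2 .$$

Now fix the path and let $j$ satisfy $t_j<\zeta\le t_{j+1}$. Put $j=0$ if $\zeta\le t_0$, which covers the case $\mu_0=0$, and $j=\infty$ if $\zeta=\infty$. If $V<j$, the forecast fails only if trial $V$ is a miss for $X^0$. If $V>j$, it fails with conditional probability at most $\beta+\alpha\delta/2$. Counting $V=j$ as a failure and using (3.5), we bound the total failure probability by

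$$(\alpha-\alpha\delta)+\frac{\alpha\delta}2+\frac{\alpha\delta}2=\alpha.$$

*Jumps bounded by 1.* Here $T=b^VT_r$, so $\mu\mathbb ET\le(r+1)\mathbb Eb^V$. If $\mathbb P(V=j)>0$ then $\Phi_{j-1}<1$, that is,

$$(1-\beta)^{1-j}<1+\frac\beta{\delta'}=\frac\alpha\delta\Big(1+\frac\beta{1-\alpha}\Big)\le\frac\alpha\delta(1-\beta)^{-2}.$$

Raising this to the power $p_\beta$ gives $b^{j}<b^3R(\alpha,\beta)$. By (3.5), $\mathbb P(V=j)\le\alpha$. Thus $\mathbb Eb^V\le\alpha R(\alpha,\beta)\,b^4/c$, which yields the stated bound.

*The exponent.* Let $X\in\mathcal C(\tau)$ with $\tau\ge\mathrm e$, and put $\gamma=\nu((1,\infty))$. Since $h\ge1$, we have $\mu\le h(\mu_0+\gamma)$, so $\max(\mu_0,\gamma)\ge1/(2\tau)$. Consequently

$$\mathbb E\min(\zeta,t_V)\le\min\big\{1/\gamma,\ (r+1)\mathbb Eb^V/\mu_0\big\}=O(\tau).$$

On $\{\zeta\le t_V\}$, the strong Markov property and Theorem 3.1, in which now $u\le\tau$, give $\mathbb E(T\mid\mathcal F_\zeta)=O\big((\zeta+\tau)\log^{p_\beta}\tau\big)$. The constants do not depend on $X$. Hence $W(\tau)=O(\tau\log^{p_\beta}\tau)$. ∎

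## 4. Worst case lower bounds for $\mathbb ET$

In this section $(T,\hat\mu)$ is an arbitrary $\varepsilon$-$\alpha$-forecast. We use (2.1) only for compound Poisson processes with finitely many jump sizes. A set $S$ has *logarithmic density zero* if $\int_{S\cap[1,x]}\mathrm d\tau/\tau=o(\log x)$.

**Theorem 4.1.** *For every $\varepsilon$-$\alpha$-forecast there is $p>p_\alpha$ such that*

$$W(\tau)\ge\tau\log^p\tau$$

*for all $\tau\ge1$ outside a set of logarithmic density zero. In particular, no $\varepsilon$-$\alpha$-forecast has exponent $p_\alpha$.*

**Theorem 4.2.** *There are positive constants $\alpha_0$ and $c_0$, depending only on $c$, with the following property. Let $\varepsilon\le1/2$ and $0\le\beta<\alpha\le\alpha_0$. If an $\varepsilon$-$\alpha$-forecast has exponent $p_\beta$, then for the Poisson process with any intensity $\mu$,*

$$\mu\mathbb ET\ge c_0\,\alpha R(\alpha,\beta)\,\frac{\log\alpha^{-1}}{\varepsilon^2}.$$

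These bounds match Theorems 3.1 and 3.2. Both proofs use a random Lévy measure under which, essentially, a forecast fails with probability at least $q$ whenever it is made. Yet a procedure with exponent below $p_q$ is forced to stop before it has seen the rarest jumps.

### 4.1. A random Lévy measure

Fix an integer $K\ge2b/(1-\alpha)$ and parameters $\lambda,w>0$, $q\in(0,\alpha)$ and $q_0\in(0,1]$. For an integer $n\ge1$ put

$$H=b^{2n},\qquad A=b^{3n},\qquad w_j=wb^{-j}.$$

The symbol $o(1)$ refers to $n\to\infty$ with all other parameters fixed.

Let $\xi_0,\dots,\xi_{3n}$ be Bernoulli variables, with mean $q_0$ for $\xi_0$ and mean $q$ for the others. Consider

$$X(t)=N_0(t)+\sum_{j=0}^{3n}\xi_j\sum_{m=jK+1}^{(j+1)K}A^mN_m(t). \tag{4.1}$$

We call the $j$th term of the outer sum *band $j$*. Here $N_0$ is a Poisson process with intensity $\lambda$, each $N_m$ in band $j$ is a Poisson process with intensity $w_j/K$, and all the ingredients are independent.

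From now on $\mathbb P$ includes the randomness of $\xi=(\xi_j)$, which is not observed. Condition (2.1) holds given each value of $\xi$. Let $(T^0,\hat\mu^0)$ be the result of applying the procedure to $N_0$ alone. It coincides with $(T,\hat\mu)$ if no band jumps in $[0,T^0]$.

Let $M$ be the largest $m\ge1$ such that $X$ has a jump of size $A^m$ in $(T,bT]$, with $M=0$ if there is none. A forecast determines a guess $\hat M$ of $M$, namely the least $m\ge0$ with

$$cT\hat\mu\le(1-\varepsilon)A^{m+1}.$$

Let $F$ be the event that the forecast fails, that is, $|\hat\mu-G(T)|\ge\varepsilon G(T)$.

Suppose that $F$ does not occur, that $T\le H$, and that $X$ has at most $(1-\varepsilon)A/2$ jumps in $[0,bH]$. Then

$$A^M\le X(bT)-X(T)\le(1-\varepsilon)A^{M+1}/2,$$

which forces $\hat M=M$. The mean number of jumps in $[0,bH]$ is $O(H)=o(A)$. Hence

$$\mathbb P(F^c,\ T\le H,\ M\ne\hat M)=o(1). \tag{4.2}$$

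Put $f(x)=1-q+q\mathrm e^{-x}$. The likelihood of the path factorizes over bands. Thus, given $\mathcal F_t$, the $\xi_j$ are independent. The conditional probability that $\xi_j=1$ equals 1 if band $j$ has already jumped. Otherwise, for $j\ge1$, it equals $q\mathrm e^{-w_jt}/f(w_jt)$, and analogously for $j=0$.

The posterior probability of each value of $\xi$ is a bounded right-continuous martingale, so the same description holds at time $T$. In particular, $\pi_j=\mathbb P(\xi_j=1\mid\mathcal F_T)$ satisfies

$$\pi_0\ge q_0\mathrm e^{-wT},\qquad\pi_j\ge\frac{q\mathrm e^{-w_jT}}{f(w_jT)}\ge q\mathrm e^{-wT}\quad(j\ge1). \tag{4.3}$$

**Lemma 4.1.** *Let $\theta_n=\exp(wb^{-n})$. On $\{T\le H\}$,*

$$\mathbb P(M=m\mid\mathcal F_T)\le\theta_n(1-q)\big(1-\tfrac12\mathrm e^{-cwT/K}\big),\qquad m\ge1, \tag{4.4}$$

$$\mathbb P(M=0\mid\mathcal F_T)\le\theta_nf(wT)\big[1-q_0\mathrm e^{-wT}(1-\mathrm e^{-cwT})\big]. \tag{4.5}$$

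**Proof.** By the strong Markov property given $\xi$, and the independence of the $\xi_j$ given $\mathcal F_T$, the bands evolve conditionally independently after $T$. Band $i\ge1$ is silent on $(T,bT]$ with conditional probability

$$1-\pi_i(1-\mathrm e^{-cw_iT})\le\frac{f(bw_iT)}{f(w_iT)}=\frac{f(w_{i-1}T)}{f(w_iT)}.$$

The product of these bounds telescopes. Since $f(x)\ge\mathrm e^{-x}$, the probability that all bands $i>j$ are silent is at most

$$f(w_jT)/f(w_{3n}T)\le\theta_nf(w_jT).$$

Taking $j=0$ and including band 0 by means of (4.3), we get (4.5).

Let $m$ belong to band $j$. Put $y=\mathrm e^{-cw_jT/K}$ and $s=K/c\ge2/(1-q)$. The event $M=m$ requires a jump of $N_m$ and silence of all higher bands. Its conditional probability is therefore at most $\theta_n$ times

$$(1-y)(1-q+qy^s)\le(1-q)(1-y)+\frac ys\le(1-q)\Big(1-\frac y2\Big),$$

where we used $(1-y)y^{s-1}\le1/s$. Since $y\ge\mathrm e^{-cwT/K}$, (4.4) follows. ∎

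The next lemma rests on the classical fact that $n$ independent trials contain a run of logarithmic length; see Erdős and Rényi (1970).

**Lemma 4.2.** *Let $0<p<p_q$ and $\tau_j=Kb^j/w$. If the set $\mathcal J=\{j\ge1:W(\tau_j)\le\tau_jj^p\}$ has positive upper density, then $\mathbb P(T>H)\to0$ along a subsequence of $n$.*

**Proof.** Choose $p<p'<p''<p_q$ and put $\ell=\lceil p''\log_bn\rceil$. Along a subsequence, $\mathcal J\cap[1,n]$ contains at least a constant multiple of $n/\log n$ indices at mutual distances greater than $\ell$. For these indices the events

$$\xi_j=1,\qquad\xi_{j+1}=\dots=\xi_{j+\ell}=0$$

are independent. Each has probability at least $q(1-q)n^{-p''/p_q}$. Since $p''<p_q$, one of them occurs with probability tending to 1.

Fix such $\xi$ and $j$. Let $X'$ be $X$ with the bands above $j$ removed, and let $T'$ be the stopping time for $X'$. The largest jump of $X'$ has intensity $1/\tau_j$, so $X'\in\mathcal C(\tau_j)$. For $t=\tau_jn^{p'}$, Markov's inequality gives

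$$\mathbb P(T'\ge t\mid\xi)\le n^{p-p'}.$$

The removed bands have total intensity at most $wb^{-j-\ell}/c$. So $X$ and $X'$ differ on $[0,t]$ with probability at most $(K/c)n^{p'-p''}$. Outside these two events $T=T'<t$, and $t\le H$ for large $n$. ∎

### 4.2. Proofs of the theorems

**Proof of Theorem 4.1.** Take $\lambda=1$, $w=K$ and $q_0=1$, so that $\tau_j=b^j$. Write $y=\mathrm e^{-cT}$. On $\{T\le H\}$ we have

$$\mathbb P(F^c,\ M=\hat M\mid\mathcal F_T)\le\theta_n(1-q)(1-y/2).$$

For $\hat M\ge1$ this follows from (4.4). For $\hat M=0$, the event requires a jump of $N_0$ and silence of band 0, which has probability $(1-y)y^K\le1/K\le(1-q)/2$.

The bands have total intensity at most $Kb/c$. Therefore

$$\mathbb E\mathrm e^{-cT}\ge\mathbb E\exp\{-(c+Kb/c)T^0\}=:2\eta>0,$$

and $\eta$ depends on neither $q$ nor $n$. By (2.1) and (4.2),

$$1-\alpha\le\mathbb P(T>H)+(1-q)(1-\eta)+o(1).$$

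Choose $q<\alpha$ so close to $\alpha$ that $(1-q)(1-\eta)<1-\alpha$. Then $\liminf_n\mathbb P(T>H)>0$.

Take $p_\alpha<p<p'<p_q$. By Lemma 4.2, $W(b^j)>b^jj^{p'}$ for all $j$ outside a set of density zero. For large $j$ outside this set and $b^j\le\tau<b^{j+1}$, monotonicity of $W$ gives

$$W(\tau)>b^jj^{p'}\ge\tau\log^p\tau.\qquad∎$$

For Theorem 4.2 we also need to know that a Poisson count cannot be forecast too accurately.

**Lemma 4.3.** *There is an absolute constant $\kappa>0$ such that, for $N$ Poisson with mean $m>0$, all real $y$ and $0<\varepsilon\le1/2$,*

$$\mathbb P(|y-N|\ge\varepsilon N)\ge\kappa\,\mathrm e^{-4\varepsilon^2m}.$$

**Proof.** If $y\ge m$, put $m'=m/(1+\varepsilon)$ and $S=\{N\le m'\}$. Otherwise put $m'=m/(1-\varepsilon)$ and $S=\{N\ge m'\}\cup\{N=0\}$. In both cases $|y-N|\ge\varepsilon N$ on $S$.

Under the Poisson law $\mathbb P_{m'}$ with mean $m'$, the probability of $S$ is at least $\mathrm e^{-m'}$, and it tends to $1/2$ as $m'\to\infty$. So it is bounded below by an absolute constant $\sqrt\kappa$. The Cauchy–Schwarz inequality, applied to the likelihood ratio, gives

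$$\kappa\le\mathbb P_{m'}(S)^2\le\mathbb P_m(S)\exp\{(m'-m)^2/m\}.$$

It remains to note that $|m'-m|\le2\varepsilon m$. ∎

**Proof of Theorem 4.2.** Put

$$d=\Big\lceil\frac2{1-\mathrm e^{-c}}\Big\rceil,\qquad\alpha_0=\min\Big\{\frac1{2d+4},\ \frac{\kappa^2}{64}\Big\}.$$

In (4.1) take any $q\in(0,\alpha)$ and

$$\lambda=\mu,\qquad w=\frac{8c\mu\varepsilon^2}{\log\alpha^{-1}},\qquad q_0=1-(1-q)^d .$$

We have to bound $\mathbb ET^0$, which we may assume finite. Let $k$ be the least integer such that

$$k\ge\frac1{2\alpha}\qquad\text{and}\qquad w\,\mathbb ET^0\le c\,\alpha\,b^{k-1}. \tag{4.6}$$

It depends on neither $q$ nor $n$. For large $n$ define the events

$$Z=\{\xi_0=\dots=\xi_k=0\},\qquad B=\{M\ne\hat M\},\qquad F'=B\cup(F\cap Z^c).$$

Note that $\mathbb P(Z)=(1-q)^{k+d}$. We will bound the probability of $F'$ from both sides.

*Lower bound.* We claim that on $\{T\le H\}$,

$$\mathbb P(F'\mid\mathcal F_T)\ge q-(\theta_n-1). \tag{4.7}$$

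If $\hat M\ge1$, this follows from (4.4).

Suppose that $\hat M=0$ and $x=wT\ge1$. Since $(1-q)q_0\ge dq(1-q)^d\ge dq/2$, we have

$$f(x)\big[1-q_0\mathrm e^{-x}(1-\mathrm e^{-cx})\big]\le1-q+\mathrm e^{-x}\big[q-(1-q)q_0(1-\mathrm e^{-c})\big]\le1-q.$$

Thus (4.7) follows from (4.5).

Finally, suppose that $\hat M=0$ and $wT<1$. Let $\Delta=N_0(bT)-N_0(T)$ and $F_0=\{|cT\hat\mu-\Delta|\ge\varepsilon\Delta\}$. In this case $F_0\cap Z^c$ implies $F'$: either $M\neq0$ and $B$ occurs, or $\Delta$ is the whole increment of $X$ and $F$ occurs. Given $\mathcal F_T$, the events $F_0$ and $Z$ are independent. Lemma 4.3 and the choice of $w$ give $\mathbb P(F_0\mid\mathcal F_T)\ge\kappa\sqrt\alpha$. By (4.3) and (4.6),

$$\mathbb P(Z^c\mid\mathcal F_T)\ge1-(1-q/\mathrm e)^k\ge1-\exp\Big\{-\frac q{2\mathrm e\alpha}\Big\}\ge\frac q{8\alpha}.$$

The product of the two bounds is at least $q$, because $\alpha\le\kappa^2/64$. This proves (4.7).

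*Upper bound.* The event $B$ requires that some band jumps in $[0,bT^0]$, or that $cT^0\hat\mu^0>(1-\varepsilon)A$. The latter event is independent of $\xi$ and has probability $o(1)$. Given $Z$, the mean total intensity of the bands is at most $qwb^{-k}/c$. By (4.6),

$$\mathbb P(B\mid Z)\le\frac{qwb^{-k}}c\,b\,\mathbb ET^0+o(1)\le q\alpha+o(1).$$

Also $\mathbb P(F\mid Z^c)\le\alpha$, since (2.1) holds for each $\xi$. Using (4.2), we obtain

$$\mathbb P(F',\ T\le H)\le\alpha\,\mathbb P(Z^c)+q\alpha\,\mathbb P(Z)+o(1).$$

Together with (4.7), this gives

$$q\,\mathbb P(T\le H)\le\alpha\big[1-(1-q)^{k+d+1}\big]+o(1). \tag{4.8}$$

*Conclusion.* Suppose first that $\beta>0$. For $q<\beta$ we have $p_q>p_\beta$, so Lemma 4.2 applies with any $p\in(p_\beta,p_q)$. Let $n\to\infty$ in (4.8) along its subsequence, and then let $q\uparrow\beta$. We get $(1-\beta)^{k+d+1}\le1-\beta/\alpha$, that is,

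$$b^{k+d+1}\ge R(\alpha,\beta). \tag{4.9}$$

Now let $\beta=0$. The total intensity of the bands is independent of $T^0$ and has mean at most $qw(d+1/c)$. By Jensen's inequality,

$$\liminf_n\mathbb P(T\le H)\ge\mathbb E\exp\{-qw(d+1/c)T^0\}.$$

The right side tends to 1 as $q\to0$. Divide (4.8) by $q$, let $n\to\infty$ and then $q\to0$. The result is $1\le\alpha(k+d+1)$, which is again (4.9).

Since $R(\alpha,\beta)\ge b^{1/\alpha}$, (4.9) implies $k-1\ge1/\alpha-d-2\ge1/(2\alpha)$. By minimality of $k$, the second inequality in (4.6) must fail for $k-1$. Hence

$$w\,\mathbb ET^0>c\,\alpha\,b^{k-2}\ge c\,\alpha\,b^{-d-3}R(\alpha,\beta).$$

This is the assertion, with $c_0=b^{-d-3}/8$. ∎

**Remark 4.1.** Theorem 4.1 holds for every $\varepsilon<1$, while the exponent in Theorem 3.1 does not depend on $\varepsilon$. Thus forecasting the future claims merely within a fixed factor requires the same power of the logarithm as forecasting them accurately.

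**Remark 4.2.** Forecasts exist for arbitrarily long finite horizons. Let $g$ be any function with $g(t)\ge bt$. Use the grid $t_{j+1}=g(t_j)$ in Section 3.2, and let $G_j$ be the growth rate over $(t_j,t_{j+1}]$. We still have $G_j\to\mu$ a.s., so Lemma 3.1 gives a forecast of the growth over $(T,g(T)]$ with precision $\varepsilon$ and confidence $1-\alpha$. The impossibility noted by Niemiro (2019, Remark 4.2) thus concerns only the infinite horizon.

## References

Agrawal, S., Ram, A., Ramdas, A., 2025. On stopping times of power-one sequential tests: tight lower and upper bounds. arXiv:2504.19952.

Bahadur, R.R., Savage, L.J., 1956. The nonexistence of certain statistical procedures in nonparametric problems. Ann. Math. Statist. 27, 1115–1122.

Dagum, P., Karp, R., Luby, M., Ross, S., 2000. An optimal algorithm for Monte Carlo estimation. SIAM J. Comput. 29, 1484–1496.

Drucker, A., 2013. High-confidence predictions under adversarial uncertainty. ACM Trans. Comput. Theory 5 (3), Article 12.

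Erdős, P., Rényi, A., 1970. On a new law of large numbers. J. Analyse Math. 23, 103–111.

Farrell, R.H., 1964. Asymptotic behavior of expected sample size in certain one sided tests. Ann. Math. Statist. 35, 36–72.

Gajek, L., Niemiro, W., Pokarowski, P., 2013. Optimal Monte Carlo integration with fixed relative precision. J. Complexity 29, 4–26.

Huber, M., 2017. A Bernoulli mean estimate with known relative error distribution. Random Structures Algorithms 50, 173–182.

Niemiro, W., 2019. Fixed relative precision estimators of growth rate for compound Poisson and Lévy processes. Statist. Probab. Lett. 153, 151–156.

Qiao, M., Valiant, G., 2019. A theory of selective prediction. In: Proceedings of the 32nd Conference on Learning Theory. arXiv:1902.04256.
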